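# How Many LLMs Does a Query Plan Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-LLM query optimization, a decision maker fixes in advance how often to query each of several models in order to identify one of $L$ labels. We ask how many *different* models such a plan has to use. Chernoff analysis gives the answer $L(L-1)/2$, but it preserves only the exponent of the error probability. We study the error probability itself. If the prior in the maximum-a-posteriori rule is held fixed, all available models can be necessary, even when the budget and the tolerances are nearly doubled. If the prior may be retuned, every plan meeting statewise tolerances $\alpha$ can be replaced by one that costs no more, meets $(1+\varepsilon)\alpha$, and uses $O\big(\log^L(2/\alpha_{\min})\,\varepsilon^{-(1-1/L)}\big)$ models. The constant depends only on $L$. For every $L$, the dependence on $\varepsilon$ is optimal up to a constant factor. We also show that some power of $\log(1/\alpha_{\min})$ is unavoidable, already for two labels.

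*Keywords: large language models, query optimization, sparsification, decentralized detection*

## 1 Introduction

An organization that classifies cases with large language models (LLMs) can buy reliability by repeating a query or by sending it to other models. Dean et al. (2026) formalize this choice as an integer program that minimizes query cost subject to an error tolerance for each label. Their objective charges for queries but not for variety. In practice, each additional model must be contracted, calibrated and monitored, so a plan spread over many models is hard to operate.

The Chernoff surrogate of Dean et al. suggests that variety has little value. Once its tilting parameters are fixed, each pair of labels contributes one exponent that is linear in the query counts. A fractional plan with $L(L-1)/2$ models therefore matches all the exponents, which is the argument of Tsitsiklis (1988). For two labels it recommends a single model.

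This argument holds the models fixed and sends the tolerance to zero. It does not say whether a plan with a 1% error rate can be replaced, at the same price, by a short list of models with a 1.1% error rate. **We therefore ask two questions:**

*(i) At a given tolerance, does a bounded number of distinct models always come close to the reliability of an arbitrary plan of the same cost?*

*(ii) If so, how does that number grow with the required precision?*

### 1.1 Our Main Results and Contributions

**No bound under a fixed prior.** If the maximum-a-posteriori (MAP) rule must use a prescribed prior, the answer to (i) is negative. There are two-label instances in which all $K$ models remain necessary until the budget or the tolerance is almost doubled (Theorem 1).

**A universal sparsification theorem.** The answer becomes positive when the prior in the MAP rule may be retuned. At fixed tolerances, $O(\varepsilon^{-(1-1/L)})$ models meet every statewise constraint up to a factor $1+\varepsilon$, with no increase in cost (Theorem 2). The same bound holds for the average error without retuning. It does not depend on the number of models or queries, the prices, the output alphabets or the likelihoods.

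**A matching lower bound.** For every $L$, we construct instances that require $\Omega(\varepsilon^{-(1-1/L)})$ models (Theorem 3). At a fixed small tolerance, the worst-case relative loss from using only $k$ models is therefore
$$\Theta\big(k^{-L/(L-1)}\big)\qquad\text{as }k\to\infty .$$
This is $k^{-2}$ for two labels and $k^{-3/2}$ for three. We also show that two labels with tolerance $a$ can require $\Omega(\sqrt{\log(1/a)})$ models just to stay within $2a$.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$, with $[0]=\emptyset$, and $\|r\|_0$ for the number of nonzero entries of $r$. The relations $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $L$. The probability simplex on the labels is $\Delta$. Quotients of vectors are componentwise, and $|\mathbf n|$ is the sum of the entries of a multi-index.

## 2 Literature Review

**Multi-LLM query planning.** Dean et al. (2026) introduce our model and give a hardness result, a Chernoff surrogate and an approximation scheme. They do not study the support of a plan. For sequential policies and two labels, Li et al. (2026) show that exact optimality can require every model, while two models are asymptotically optimal as the tolerance vanishes. Our plans are non-adaptive, and our bound holds uniformly over instances at every tolerance.

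**Decentralized detection.** The closest earlier result is that of Tsitsiklis (1988): $L(L-1)/2$ distinct sensor rules attain the optimal error exponent. Nitinawarat et al. (2013) and Sanjari et al. (2025) give related results on exponents. Finer comparisons concern two hypotheses and one common rule. Papamarcou and Chen (1993) show that, for a fixed pair of hypotheses, identical quantizers lose only a bounded factor in error probability. Pensia et al. (2022) show that they lose a constant factor in sample complexity, and Gül (2025) studies the largest loss from identical decision rules. We know of no earlier instance-independent bound on the number of rules needed to come within $1+\varepsilon$ of the error probability.

**Sparsification techniques.** Diakonikolas et al. (2016) approximate sums of independent Bernoulli variables using few distinct parameters. Here the replacement must come from a given menu, respect prices, and work under all labels at once.

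Our upper bound combines the pigeonhole arguments of Beck (1981) and Eisenbrand and Shmonin (2006) with the cut-and-paste property of communication protocols (Kushilevitz and Nisan 1997). The way we remove first-order error terms is a deterministic relative of the debiasing protocol of Gopalan et al. (2025). We also use the entropy bound for convex hulls that goes back to Ball and Pajor (1990), and a geometric argument in the style of derivative-free convex optimization (Nemirovski and Yudin 1983). Our lower bound uses the Bohnenblust–Spitzer identity (Spitzer 1956).

## 3 Model and Preliminary Analysis

We use the model of Dean et al. (2026), with labels $\mathcal Y=\{0,\dots,d\}$ and $d=L-1\ge1$. A query to model $m\in[K]$ costs $c_m>0$. Under label $y$, it returns a symbol from a finite alphabet with probabilities $p_m(\cdot\mid y)>0$. Responses are independent given the label.

A plan $r\in\mathbb Z_{\ge0}^K$ costs $C(r)=\sum_m c_mr_m$ and uses $\|r\|_0$ models. Its responses have joint law $P^r_y$ under label $y$. Given a prior $\pi$, let $P_e(y;r)$ be the error probability of the MAP rule under label $y$, with ties going to the smallest label.

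**Definition 1 (Feasibility and attainment).** A plan $r$ is *$\alpha$-feasible* if $P_e(y;r)\le\alpha_y$ for all $y$. It *attains* $\alpha$ if some possibly randomized decision rule has error at most $\alpha_y$ under each label $y$.

Feasibility is the constraint of Dean et al., and it implies attainment. For weights $\lambda\in\mathbb R_{\ge0}^L$, define
$$\mathcal E_\lambda(r)=\sum_x\Big(\sum_y\lambda_yP^r_y(x)-\max_y\lambda_yP^r_y(x)\Big).\tag{1}$$
This is the smallest $\lambda$-weighted sum of statewise errors over all rules. It is concave and nondecreasing in $\lambda$, and nonincreasing in $r$. In particular, $\mathcal E_\pi(r)$ is the average error of the MAP rule.

The following standard fact shows that attainment amounts to retuning the prior. All proofs are in the appendices.

**Lemma 1 (Retuning).** *For $\alpha\in(0,1)^L$ and $t>0$, a plan $r$ attains $t\alpha$ if and only if $\max_{\theta\in\Delta}\mathcal E_{\theta/\alpha}(r)\le t$. The rule can then be taken to be a MAP rule for some prior, with randomized tie-breaking.*

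### 3.1 Impossibility Result

**Theorem 1 (A fixed prior can force all models).** *Let $L=2$, with uniform prior and common tolerance $a\in(0,1/2)$. For every $K\ge2$ and $\delta\in(0,1)$, there is an instance with $K$ models in which $r^*=(1,\dots,1)$ is feasible and is the only plan satisfying*
$$C(r)\le(2-\delta)C(r^*)\qquad\text{and}\qquad\max_yP_e(y;r)\le(2-\delta)a.$$

In this instance, most models carry almost no information. They serve only to shift the log-likelihood ratio so that the MAP threshold divides the errors evenly between the labels. A change of prior would do the same at no cost. To measure the informational value of variety, we therefore allow the sparse plan to retune its prior.

## 4 Query Design: Few Distinct Models

### 4.1 Upper Bound Construction

For a set $U$ of models, let $r_U$ be the restriction of $r$ to $U$. Splitting a plan in two ways and exchanging the parts produces the two plans
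$$r+r_U-r_{U'}\qquad\text{and}\qquad r-r_U+r_{U'}.$$
Each drops some models and doubles others, and one of them costs no more than $r$.

A plan with $n$ models has $2^n$ splits, so two very different splits must be statistically similar. The error (1) is bilinear in the two parts. Once the linear terms are matched, an exchange changes it only by a product of two small quantities. Repeating the exchange gives the following result.

**Proposition 1 (Preserving weighted errors).** *Let $W\ge1$ and $\varepsilon\in(0,1]$. Let $\lambda^1,\dots,\lambda^J\in[0,W]^L$ satisfy $\mathcal E_{\lambda^j}(r)\le1$. Then some plan $r'$, using only models used by $r$, satisfies*
$$C(r')\le C(r),\qquad\|r'\|_0\lesssim J\log^L(2W)\,\varepsilon^{-(1-1/L)},\qquad\max_j|\mathcal E_{\lambda^j}(r')-\mathcal E_{\lambda^j}(r)|\le\varepsilon.$$

Lemma 1 involves a continuum of weights, and applying Proposition 1 to a fine grid would spoil the exponent of $\varepsilon$. A bounded number of well-chosen weights is enough.

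**Lemma 2 (Test points).** *Let $E$ be continuous and concave on $\Delta$, and let $\tau>0$. There is a set $\mathcal N\subset\Delta$ with $|\mathcal N|\lesssim1$ such that every concave $F$ on $\Delta$ with $|F-E|\le\tau$ on $\mathcal N$ satisfies $\sup F\le\max E+49d^{3/2}\tau$.*

**Theorem 2 (Sparsification).** *Consider any instance, any plan $r$ and any $\varepsilon\in(0,1]$.*

*(a) If $r$ attains $\alpha\in(0,1)^L$, then some plan $r'$ with $C(r')\le C(r)$ attains $(1+\varepsilon)\alpha$ and satisfies*
$$\|r'\|_0\lesssim\log^L(2/\alpha_{\min})\,\varepsilon^{-(1-1/L)}.$$

*(b) If $r$ has average MAP error $p=\mathcal E_\pi(r)>0$, then some plan $r'$ with $C(r')\le C(r)$ satisfies $\mathcal E_\pi(r')\le(1+\varepsilon)p$ and $\|r'\|_0\lesssim\log^L(2/p)\,\varepsilon^{-(1-1/L)}$.*

Part (a) applies in particular to an optimal plan for the problem of Dean et al. The proof does not need positive likelihoods or bounded likelihood ratios. Part (b) therefore also covers decentralized detection with conditionally i.i.d. observations, by treating each quantizer as a model of unit cost. It gives a counterpart of Tsitsiklis's theorem for the error probability itself, valid for every number of sensors.

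### 4.2 Tightness of the Bound

For the lower bound we use models that rarely say anything. They are designed so that the choice of models matters only when exactly two queries respond. The error is then a quadratic function of the plan, and we make this function strongly convex with its minimum at the uniform allocation.

**Proposition 2 (Instances that reward variety).** *There is $\kappa_L\in(0,1/4)$ with the following property. For every $N\ge2$, there are a unit-cost instance with $N$ models, a prior $\pi$, and a plan $r^*$ with $\min_yP_e(y;r^*)\ge\kappa_L$, such that*
$$\mathcal E_\pi(r)\ge\big(1+\kappa_LN^{-L/(L-1)}\big)\mathcal E_\pi(r^*)\qquad\text{whenever }C(r)=C(r^*)\text{ and }\|r\|_0\le N/2.$$
*All log-likelihood ratios are bounded by a constant depending only on $L$.*

Thus Theorem 2(b) is sharp in $\varepsilon$, even under the boundedness condition of Dean et al. A modification gives the statewise lower bound at any small tolerance.

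**Theorem 3 (Tightness).** *(a) There is $\kappa_L'>0$ with the following property. For all $\alpha\in(0,\kappa_L]^L$ and $\varepsilon\in(0,1]$, some unit-cost instance has an $\alpha$-feasible plan $r^*$ such that every plan $r$ attaining $(1+\varepsilon)\alpha$ with*
$$C(r)\le\Big(1+\frac{\kappa_L'\,\varepsilon}{\log(1/\alpha_{\min})}\Big)C(r^*)$$
*satisfies $\|r\|_0\gtrsim\varepsilon^{-(1-1/L)}$.*

*(b) Let $L=2$ with uniform prior. For all sufficiently small $a$, some unit-cost instance has an $(a,a)$-feasible plan $r^*$ such that every plan $r$ attaining $(2a,2a)$ with $C(r)\le C(r^*)$ satisfies $\|r\|_0\gtrsim\sqrt{\log(1/a)}$.*

In both parts, the reference plan uses the prescribed MAP rule, while its competitors may use any rule. Part (b) is consistent with the asymptotic optimality of a single model because its instance changes with $a$.

## 5 Conclusion

At a fixed tolerance, the number of distinct models needed for relative accuracy $\varepsilon$ is $\Theta(\varepsilon^{-(1-1/L)})$ in the worst case, provided the prior of the MAP rule may be retuned. Without retuning, no bound exists for statewise errors. Neither effect is visible in the pairwise Chernoff exponents.

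Two questions remain open. The correct power of $\log(1/\alpha_{\min})$ is not determined; for two labels and $\varepsilon=1$ it lies between $1/2$ and $2$. Also, the exchanges are found by the pigeonhole principle, so our proof does not give a polynomial-time algorithm.

---

# Appendices

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The statewise error vectors of randomized rules form a compact convex set $\mathcal V$. By the minimax theorem,
$$\min_{v\in\mathcal V}\max_y\frac{v_y}{\alpha_y}=\max_{\theta\in\Delta}\min_{v\in\mathcal V}\sum_y\frac{\theta_yv_y}{\alpha_y}=\max_{\theta\in\Delta}\mathcal E_{\theta/\alpha}(r).$$
At a saddle point $(v^*,\theta^*)$, the rule giving $v^*$ minimizes the $\theta^*/\alpha$-weighted error. It is therefore a MAP rule for the prior proportional to $\theta^*/\alpha$. ∎

### A.2 Proof of Theorem 1

**Construction.** Choose $\omega_2,\dots,\omega_K\in(0,1)$ linearly independent over $\mathbb Q$. Put $\Omega=\sum_m\omega_m$ and $a'=(1-\delta/4)a$, and let $b>0$ be small.

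Each model $m\ge2$ costs $\delta/(2K)$ and has two symbols. One of them, $\bot$, has probability $e^{-b\omega_m}$ under label 0 and $e^{-2b\omega_m}$ under label 1.

Model 1 costs 1 and has symbols $u_0,u_1,v_0,v_1$, with
$$p_1(u_j\mid0)=a',\qquad p_1(u_j\mid1)=a'e^{b\Omega+(2j-1)b^2},\qquad p_1(v_{1-y}\mid y)=b.$$
The remaining probability under label $y$ goes to $v_y$.

**Error analysis.** We have $(2-\delta)C(r^*)<2$. The plans of cost below 2 form a finite set that does not depend on $b$, and they have $r_1\le1$. Fix one and let $b\to0$. With probability tending to one, every query to a model $m\ge2$ returns $\bot$.

If $r_1=0$, the MAP rule makes a single decision on this event, so one of the two errors tends to 1. If $r_1=1$, then on this event the rule outputs $j$ after $v_j$. After $u_j$, the log-likelihood ratio in favor of label 1 is
$$b\Big(\Omega-\sum_{m\ge2}r_m\omega_m\Big)+(2j-1)b^2.$$
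For $r=r^*$, the rule outputs $j$ after $u_j$, and both errors tend to $a'<a$. For $r\ne r^*$, the bracket is nonzero, so $u_0$ and $u_1$ lead to the same decision for small $b$. One error then tends to $2a'>(2-\delta)a$. A sufficiently small $b$ works for all these plans at once. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

#### B.1.1 Supporting lemmas

Fix $2\le\ell\le L$ and put $D=\ell-1$. On $\mathbb R^D$, define
$$\psi(z)=\exp\Big(\min\{0,z_1,\dots,z_D\}-\frac1\ell\sum_jz_j\Big),\qquad\langle\mu,\nu\rangle=\iint\psi(z+z')\,d\mu(z)\,d\nu(z').$$
Then $\psi(z)\le e^{-\|z\|_\infty/\ell}$, and $\log\psi$ is 2-Lipschitz for $\|\cdot\|_\infty$. Writing $e^{\min\{0,z_1,\dots,z_D\}}=\int_0^1\prod_j\mathbf 1[z_j>\log v]\,dv$ and integrating first in $z$ gives
$$\hat\psi(t):=\int\psi(z)e^{-\mathrm it\cdot z}\,dz=\prod_{j=0}^D\Big(\frac1\ell+\mathrm it_j\Big)^{-1},\qquad t_0:=-\sum_{j=1}^Dt_j.$$
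For a finite signed measure $\xi$ on $[0,1]^D$, set
$$\|\xi\|_*^2=\int\Big|\int e^{\mathrm it\cdot z}\,d\xi(z)\Big|^2\,|\hat\psi(t)|\,dt.$$

We use the following result (van der Vaart and Wellner 1996, Theorem 2.6.9). Let $Q$ be a probability measure, and consider a class of functions bounded in absolute value by a constant $F$. Suppose that, for all $0<u<1$, the class is covered by $Au^{-V}$ balls of radius $uF$ in $L_2(Q)$. Then its closed convex hull is covered by $\exp(A'u^{-2V/(V+2)})$ such balls, where $A'$ depends only on $A$ and $V$. For $u\ge1$, one ball suffices. The complex case follows by placing real and imaginary parts on two copies of the space.

**Lemma 3 (Entropy).** *The function $\hat\psi$ is integrable. For every $\delta>0$, the sub-probability measures on $[0,1]^D$ can be partitioned into cells of $\|\cdot\|_*$-diameter at most $\delta$, with $\log(\text{number of cells})\lesssim\delta^{-2D/\ell}$.*

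*Proof.* **Frequency regions.** Let $i\in\{0,\dots,D\}$ and $\mathbf n=(n_j)_{j\ne i}\in\mathbb Z_{\ge0}^D$. Consider the region where $|t_i|=\max_j|t_j|$ and $2^{n_j}\le1+|t_j|<2^{n_j+1}$ for all $j\ne i$. These regions cover $\mathbb R^D$.

The region has volume $\lesssim2^{|\mathbf n|}$, and $|\hat\psi|\lesssim2^{-|\mathbf n|-\max\mathbf n}$ on it. Its mass under $|\hat\psi|\,dt$ is therefore $\lesssim2^{-\max\mathbf n}$, which is summable. Discard regions of zero mass, and let $Q$ be the normalized restriction of $|\hat\psi|\,dt$ to a remaining one.

**One region.** With $z_0=0$, we have $t\cdot z=\sum_{j\ne i}t_j(z_j-z_i)$. Hence the zero function and the functions $t\mapsto e^{\mathrm it\cdot z}$, $z\in[0,1]^D$, are covered by $\lesssim2^{|\mathbf n|}s^{-D}$ balls of any radius $s\le1$. One ball suffices if $s>1$.

For $V\in\{D,4D\}$, the quoted theorem thus applies with $F=2^{|\mathbf n|/V}$ and $A\lesssim1$. Given $b_{\mathbf n}>0$, take $u=b_{\mathbf n}^{-(V+2)/(2V)}$. This partitions the sub-probability measures into $e^{O(b_{\mathbf n})}$ cells. Within a cell, the Fourier transforms have squared $L_2(Q)$-distance
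$$\lesssim b_{\mathbf n}^{-1}\big(2^{|\mathbf n|}/b_{\mathbf n}\big)^{2/V}.$$

**Summation.** Fix $b=2^{Dp}$ with $p\in\mathbb R$. Write $\mathbf n=p\mathbf 1+v$, and let $\bar v$ be the mean of the entries of $v$. Take $b_{\mathbf n}=b\,2^{-\|v\|_\infty/(12D)}$, with $V=D$ if $\bar v\le0$ and $V=4D$ otherwise. The contribution of the region to a squared $\|\cdot\|_*$-diameter is then $\lesssim b^{-1-1/D}2^{\chi}$, where
$$\chi=-(\max v-\bar v)-\frac{|\bar v|}2+\frac{\|v\|_\infty}{4D}\le-\frac{\|v\|_\infty}{4D}.$$
The last step uses $\|v\|_\infty\le|\bar v|+D(\max v-\bar v)$.

The common refinement of all these partitions has $e^{O(b)}$ cells, each of squared diameter $\lesssim b^{-\ell/D}$. Choose $b$ to be a large multiple of $\delta^{-2D/\ell}$. ∎

**Lemma 4 (Local bound).** *For $q\in\mathbb R^D$ and finite signed measures $\xi,\zeta$ on $[0,1]^D$,*
$$\Big|\iint\psi(q+z+z')\,d\xi(z)\,d\zeta(z')\Big|\lesssim\psi(q)\,\|\xi\|_*\|\zeta\|_*.$$

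*Proof.* Put $q_0=0$ and $\tilde q_j=\min\{q_j,\,2+\min_iq_i\}$ for $0\le j\le D$. For $u\in[0,2]^D$ and $u_0=0$, we have $\min_j(q_j+u_j)=\min_j(\tilde q_j+u_j)$. With $q'_j=\tilde q_j-\tilde q_0$, the ratio $\psi(q+u)/\psi(q'+u)$ is therefore independent of $u$. Since $\|q'\|_\infty\le2$, its value at $u=0$ is at most $e^4\psi(q)$. Fourier inversion and Cauchy–Schwarz bound the integral with $q'$ in place of $q$ by $\|\xi\|_*\|\zeta\|_*$. ∎

For $q\in\mathbb Z^D$, let $Q_q=q+[0,1)^D$. Let $\mathcal M_W$ be the set of finitely supported nonnegative measures with $\mu(Q_q)\le We^{-\|q\|_\infty/\ell}$ for all $q$. Each has total mass $\lesssim W$.

**Lemma 5 (Coloring).** *Let $W\ge2$ and $\eta\in(0,1]$. The pairs in $\mathcal M_W\times\mathcal M_W$ can be colored, with $\log(\text{number of colors})\lesssim(\log W)^\ell\eta^{-D/\ell}$, so that any two pairs $(\mu,\nu)$ and $(\mu',\nu')$ of the same color satisfy*
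$$|\langle\mu,\nu'\rangle-\langle\mu',\nu'\rangle|\le\eta\,\big(1+\langle\mu',\nu'\rangle\big).$$

*Proof.* **Types.** Let $\delta$ be a small constant multiple of $\sqrt\eta$. Put $R=4\ell\log W$ and $f_q=W^{-1}e^{-\|q\|_\infty/(2\ell)}$. For $\mu\in\mathcal M_W$, define a mass bound $\bar\mu_q$ and a precision $\delta_q$ as follows.

- If $\|q\|_\infty\le R$, let $\delta_q=\delta$, and let $\bar\mu_q$ be the least number $2^jf_q$, with $j\in\mathbb Z_{\ge0}$, that is at least $\mu(Q_q)$. Since $f_q\ge W^{-3}$, it takes $\lesssim\log W$ values.
- If $\|q\|_\infty>R$, let $\delta_q=\delta e^{(\|q\|_\infty-R)/(2\ell)}$ and $\bar\mu_q=We^{-\|q\|_\infty/\ell}$.

In both cases,
$$\bar\mu_q\delta_q\le2\delta\big(\mu(Q_q)+f_q\big).\tag{2}$$
The *type* of $\mu$ records, for every $q$, the number $\bar\mu_q$ and the cell of Lemma 3, at precision $\delta_q$, that contains the translate of $\mu|_{Q_q}/\bar\mu_q$. The logarithm of the number of types is
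$$\lesssim R^D\log W+\sum_q\delta_q^{-2D/\ell}\lesssim(\log W)^\ell\eta^{-D/\ell}.$$

**Colors.** Fix a representative of each type. Color $(\mu,\nu)$ by the two types and the integer $\lfloor2\langle\mu,\nu_0\rangle/\eta\rfloor$, where $\nu_0$ represents the type of $\nu$. This integer takes $\lesssim W^2/\eta$ values, so the number of colors is as claimed.

For two pairs of the same color,
$$\langle\mu,\nu'\rangle-\langle\mu',\nu'\rangle=\langle\mu-\mu',\nu_0\rangle+\langle\mu-\mu',\nu'-\nu_0\rangle.$$
The first term is at most $\eta/2$ in absolute value. For the second, apply Lemma 4 to each pair of cubes and use (2):
$$|\langle\mu-\mu',\nu'-\nu_0\rangle|\lesssim\delta^2\sum_{q,q'}\psi(q+q')\big(\mu'(Q_q)+f_q\big)\big(\nu'(Q_{q'})+f_{q'}\big)\lesssim\delta^2\big(\langle\mu',\nu'\rangle+1\big).$$
The last step uses the Lipschitz bound on $\log\psi$, together with $\psi\le1$, $\sum_qf_q\lesssim1/W$, and the bound on total mass. Taking $\delta/\sqrt\eta$ small enough completes the proof. ∎

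#### B.1.2 The exchange argument

**Overlaps.** For $S\subseteq\mathcal Y$ with $|S|\ge2$, let $M_{S,\lambda}(r)=\sum_x\min_{y\in S}\lambda_yP_y^r(x)$. By (1) and inclusion–exclusion for the maximum,
$$0\le M_{S,\lambda}\le\mathcal E_\lambda,\qquad\mathcal E_\lambda=\sum_{|S|\ge2}(-1)^{|S|}M_{S,\lambda}.$$
It suffices to preserve each overlap $M_{S,\lambda^j}$ to within $2^{-L}\varepsilon$. An overlap with a zero weight on $S$ vanishes identically and can be ignored.

Write $S=\{y_0,\dots,y_D\}$ and $\ell=D+1$. For a plan $u$, define a measure $\mu_{u,\lambda}$ as follows. Each outcome $x$ for which all $a_i=\lambda_{y_i}P^u_{y_i}(x)$ are positive contributes mass $g=\prod_ia_i^{1/\ell}$ at the point $z=(\log(a_i/a_0))_{i=1}^D$.

We have $g\,\psi(z)=\min_ia_i$. When independent responses are combined, masses multiply and points add. Hence
$$M_{S,\lambda}(u+v)=\langle\mu_{u,\lambda},\mu_{v,\mathbf 1}\rangle.$$
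Also $g\le e^{-\|z\|_\infty/\ell}\max_ia_i$, so both measures lie in $\mathcal M_{2LW}$.

**One exchange.** Choose $100\le n_0\lesssim J\log^L(2W)$ such that, for every $\eta\in(0,1]$, the product of the colorings of Lemma 5 over all the overlaps has at most $2^{n_0\eta^{-d/L}/4}$ colors.

Suppose the current plan $r$ uses $n\ge n_0$ models and all its overlaps are at most 2. Take $\eta=(n_0/n)^{L/d}$. Color each subset $U$ of the support with $|U|=\lfloor n/2\rfloor$ by the product color of the split $(r_U,\,r-r_U)$. There are at most $2^{n/4}$ colors, so some color is shared by at least $2^{3n/4}/(n+1)>2^{0.55n}$ sets.

A Hamming ball of radius $n/8$ contains at most $2^{0.55n}$ sets. Thus two sets $U,U'$ of the same color satisfy $|U\setminus U'|=|U'\setminus U|>n/16$. Both plans $r\pm(r_U-r_{U'})$ use at most $15n/16$ models. By Lemma 5, their overlaps differ from those of $r$ by at most $3\eta$. Their average cost is $C(r)$, and we keep the cheaper one.

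**Iteration.** Repeat until at most $k=n_0(48\cdot2^L/\varepsilon)^{d/L}$ models remain. The support sizes decrease geometrically, so each overlap changes in total by at most
$$3(n_0/k)^{L/d}\sum_{i\ge0}(15/16)^i=2^{-L}\varepsilon.$$
The overlaps start at no more than 1, so by induction they stay below 2 throughout. ∎

### B.2 Proof of Lemma 2

Assume $\max E=E(\theta^*)=0$. The set $Q=\{E\ge-\tau\}$ is a $d$-dimensional convex body. By John's theorem (John 1948), every such body lies between an ellipsoid and its concentric dilate by the factor $d$. We can therefore choose affine coordinates in which
$$[-1,1]^d\subseteq Q\subseteq[-R,R]^d,\qquad R=d^{3/2}.$$
Let $\mathcal N=\Delta\cap\mathbb Z^d\cap[-9R,9R]^d$, and let $F$ be as in the lemma. Then $F(0)\le\tau$. Also $F\ge-2\tau$ at the vertices of $[-1,1]^d$, and hence on the whole cube.

Suppose $F(\theta)>0$. We claim that $\|\theta\|_\infty\le16R$. Otherwise $t=8R/\|\theta\|_\infty<1/2$, and concavity gives $F\ge-2\tau$ on $t\theta+(1-t)[-1,1]^d\subseteq\Delta$. This cube contains an integer point $p$ within distance $1/2$ of $t\theta$. Then $p\in\mathcal N$, so $E(p)\ge-3\tau$ and $\frac13p+\frac23\theta^*\in Q$. But that point has norm at least $2R-1/6>R$, a contradiction.

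It follows that $-\theta/(16R)\in[-1,1]^d$. By concavity,
$$\tau\ge F(0)\ge\frac{F(\theta)-32R\tau}{16R+1},$$
so $F(\theta)\le49R\tau$. ∎

### B.3 Proof of Theorem 2

For (a), put $E(\theta)=\mathcal E_{\theta/\alpha}(r)$, which is at most 1 by Lemma 1. Take $\mathcal N$ from Lemma 2 with $\tau=\varepsilon/(49d^{3/2})$. Apply Proposition 1 to the weights $\theta/\alpha$, $\theta\in\mathcal N$, with $W=1/\alpha_{\min}$ and accuracy $\tau$. By Lemma 2, the resulting plan satisfies $\max_\theta\mathcal E_{\theta/\alpha}(r')\le1+\varepsilon$. By Lemma 1, it attains $(1+\varepsilon)\alpha$.

For (b), apply Proposition 1 to the single weight vector $\pi/p$, with $W=1/p$. ∎

### B.4 Proof of Proposition 2

A *block of width $\eta\in(0,1]$* on $[N]$ is a matrix
$$G(m,m')=\max_{y\in\mathcal Y}a_y(m)b_y(m')-b_0(m'),$$
where $a_y,b_y:[N]\to[e^{-\eta},e^\eta]$ and $a_0\equiv1$. Its entries lie in $[0,8]$.

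A *stack of width $w$* is a finite sum $\sum_j\gamma_jG_j$ of blocks of widths $\eta_j$, with $0<\gamma_j\le\eta_j^2$ and $\sum_j\eta_j\le w$. We first construct a strongly concave stack. We then show that the error (1) can be made equal to a constant minus the quadratic form of a stack, up to a negligible term.

#### B.4.1 A strongly concave stack

In this subsection, $x\in\mathbb R^N$ always has zero sum. The term $b_0(m')$ then contributes nothing to $x^\top Gx$, and we omit it from the notation. For a map $f:[N]\to[N_f]$, let $(fx)_i=\sum_{m:f(m)=i}x_m$.

**Lemma 6 (Concavity up to a remainder).** *There are constants $0<\kappa\le1\le A$, depending only on $L$, with the following property. For all $N\ge1$ and $\eta\in(0,1]$, there exist*

- *a combination $H$ of at most $A$ blocks of width $\eta$, with coefficients in $(0,1]$, and*
- *a countable family $\mathcal F$ of maps $f:[N]\to[N_f]$, empty if $d=1$, with $\sum_fN_f^{-0.1}\le A$,*

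*such that for every zero-sum $x$,*
$$x^\top Hx\le-\kappa\eta N^{-1/d}\|x\|_2^2+A\eta^2\sum_{f\in\mathcal F}N_f^{-0.9}\|fx\|_2^2.$$

*Proof.* Identify $[N]$ with a subset of $\{0,\dots,n_1-1\}^d$, where $n_1=\lceil N^{1/d}\rceil$. Put $h=\eta/(dn_1)$ and $\vartheta=e^h$. For $B\subseteq[d]$, write $z(B)=\sum_{i\in B}z_i$. For a permutation $\sigma$ of $[d]$, define
$$\Gamma_\sigma(z,z')=\max_{0\le y\le d}\vartheta^{\,z(\sigma[y])}\,\vartheta^{\,z'([d]\setminus\sigma[y])}.$$
For every $u\in\{-1,0,1\}^d$, the matrix $\Gamma_\sigma(m+u,m')$ is a block of width $\eta$.

**A diagonal matrix.** For $S\subseteq\mathcal Y$, let $u^S_i=\mathbf 1_S(i)-\mathbf 1_S(i-1)$. With $g_y=(m-m')([y])$,
$$\vartheta^{\mathbf 1_S(0)}\,\Gamma_{\rm id}(m+u^S,m')=\vartheta^{m'([d])}\max_y\vartheta^{\,g_y+\mathbf 1_S(y)}.$$
If $m\ne m'$, some integer $g_y$ is below $\max g$, and adding that label to $S$ or removing it leaves the right side unchanged. If $m=m'$, the maximum is $\vartheta$ for every nonempty $S$, and 1 for $S=\emptyset$. Hence
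$$\sum_S(-1)^{|S|}\vartheta^{\mathbf 1_S(0)}\,\Gamma_{\rm id}(m+u^S,m')=-(\vartheta-1)\,\vartheta^{m([d])}\,\mathbf 1[m=m'].\tag{3}$$

**Removing the negative coefficients.** Define
$$H_0(m,m')=\sum_S\vartheta^{\mathbf 1_S(0)}\Big((-1)^{|S|}\Gamma_{\rm id}+\sum_\sigma\Gamma_\sigma\Big)(m+u^S,m').$$
This is a combination of $\lesssim1$ blocks with coefficients in $[0,2e]$.

The Bohnenblust–Spitzer identity (Spitzer 1956, Theorem 2.2) states the following for $w\in\mathbb R^d$. As $\sigma$ ranges over the permutations of $[d]$, the numbers $\max_{0\le y\le d}w(\sigma[y])$ form the same multiset as the numbers $\sum_{B\text{ cycle of }\sigma}\max\{w(B),0\}$. Taking $w=z-z'$ gives
$$\sum_\sigma\Gamma_\sigma(z,z')=\sum_\sigma\ \prod_{B\text{ cycle of }\sigma}\max\{\vartheta^{z(B)},\vartheta^{z'(B)}\}.\tag{4}$$
For $p,p'\in[-\eta,\eta]$, we also have
$$\max\{e^p,e^{p'}\}=e^\eta-\int_{-\eta}^{\eta}\mathbf 1[p<t]\,\mathbf 1[p'<t]\,e^t\,dt.\tag{5}$$
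For a family $\mathcal B$ of disjoint nonempty subsets of $[d]$, let
$$X_{\mathcal B}(t)=\sum_mx_m\prod_{B\in\mathcal B}\mathbf 1[h\,m(B)<t_B],\qquad I_{\mathcal B}=\int_{[-2\eta,2\eta)^{\mathcal B}}X_{\mathcal B}(t)^2\,dt.$$

Insert (5) into (4), with $z=m+u^S$ and $z'=m'$, and expand the products. Each resulting term of the quadratic form is a bounded multiple of
$$\int_{[-\eta,\eta]^{\mathcal B}}X_{\mathcal B}\big((t_B-h\,u^S(B))_B\big)\,X_{\mathcal B}(t)\,e^{\sum_Bt_B}\,dt.$$
The term with $\mathcal B=\emptyset$ vanishes because $x$ has zero sum. Since $|h\,u^S(B)|\le\eta$, each other term has absolute value $\lesssim I_{\mathcal B}$ by Cauchy–Schwarz. Together with (3), this gives
$$x^\top H_0x\le-h\|x\|_2^2+A_0\sum_{\mathcal B\ne\emptyset}I_{\mathcal B},\qquad A_0\lesssim1.\tag{6}$$

**Families with one member.** The function $X_{\{B\}}$ vanishes outside $[0,\eta]$. By (5), the matrix $G_B(m,m')=\max\{\vartheta^{m(B)},\vartheta^{m'(B)}\}$ therefore satisfies $x^\top G_Bx\le-I_{\{B\}}$. It is a block of width $\eta$: take $b_0(m')=\vartheta^{m'(B)}$, and $a_y(m)=\vartheta^{m(B)}$, $b_y\equiv1$ for $y\ge1$. Adding $A_0\sum_BG_B$ to $H_0$ removes these terms from (6). If $d=1$, no others remain.

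**Larger families.** For $t\in[-2\eta,2\eta)$, the interval $[-2\eta,t)$ is the disjoint union of the left siblings of the dyadic subintervals of $[-2\eta,2\eta)$ that contain $t$. Consequently, $X_{\mathcal B}(t)$ is a sum, over generations $\mathbf n\in\mathbb Z_{\ge1}^{\mathcal B}$, of the $x$-mass of at most one dyadic box of generation $\mathbf n$. A given box is used on a set of $t$ of measure at most $(4\eta)^{|\mathcal B|}2^{-|\mathbf n|}$.

Let $f_{\mathcal B,\mathbf n}$ send $m$ to the box of generation $\mathbf n$ containing $(h\,m(B))_B$. There are $N_f=2^{|\mathbf n|}$ such boxes. For $|\mathcal B|\ge2$, Cauchy–Schwarz with weights $2^{0.1|\mathbf n|}$ gives
$$I_{\mathcal B}\lesssim\eta^2\sum_{\mathbf n}2^{-0.9|\mathbf n|}\,\|f_{\mathcal B,\mathbf n}x\|_2^2.$$
Let $\mathcal F$ consist of these maps, so that $\sum_fN_f^{-0.1}\lesssim1$. Since $h\gtrsim\eta N^{-1/d}$, a small constant multiple of $H_0+A_0\sum_BG_B$ is the required $H$. ∎

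The remainder in Lemma 6 can be cancelled by applying the same lemma at smaller widths.

**Lemma 7 (Strong concavity).** *For every $N$, there is a stack $G$ of width $1/2$ on $[N]$ such that $-x^\top Gx\gtrsim N^{-1/d}\|x\|_2^2$ for all zero-sum $x$.*

*Proof.* We build a rooted tree. Each node $v$ carries a width $\eta_v$ and a map $f_v:[N]\to[N_v]$. The root carries the identity map and $\eta_0=\kappa/(8A^4)$.

Let $H_v$ and $\mathcal F_v$ be given by Lemma 6 for $(N_v,\eta_v)$. For each $f\in\mathcal F_v$, node $v$ has a child $u$ with
$$f_u=f\circ f_v,\qquad N_u=N_f,\qquad\eta_u=\frac{\eta_vN_f^{-0.1}}{2A}.$$
The widths of the children sum to at most $\eta_v/2$, so $\sum_v\eta_v\le2\eta_0$.

Put $g_v=\kappa\eta_v^3N_v^{-1/d}\|f_vx\|_2^2$. Children exist only if $d\ge2$, and then
$$g_u=A\eta_0\eta_v^3\,N_u^{-0.3-1/d}\|f_ux\|_2^2\ge A\eta_v^4\,N_u^{-0.9}\|f_ux\|_2^2.$$
Lemma 6 therefore gives
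$$\eta_v^2\,(f_vx)^\top H_v(f_vx)\le-g_v+\sum_{u\text{ child of }v}g_u.$$
We have $\sum_vg_v<\infty$ because $\|f_vx\|_2\le\|x\|_1$. Summing over the tree, all terms on the right cancel except that of the root. Thus the matrix $\sum_v\eta_v^2H_v(f_v(m),f_v(m'))$ has quadratic form at most $-\kappa\eta_0^3N^{-1/d}\|x\|_2^2$.

A block composed with $f_v$ is a block of the same width, and the total width is at most $2A\eta_0\le1/2$. The series converges absolutely in the space of $N\times N$ matrices. A finite partial sum is therefore a stack that satisfies the bound with half the constant. ∎

#### B.4.2 From stacks to models

**Lemma 8 (Realization).** *Let $G=\sum_j\gamma_jG_j$ be a stack of width 1 on $[N]$ with some $\gamma_j=1/4$. For all large $n$, there are $N$ models, weights $0<\lambda_y\lesssim1$ and a number $\mathcal E^0$ such that:*

1. *The log-likelihood ratios are $\lesssim1$ in absolute value, and some symbol $\bot$ has $-\log p_m(\bot\mid y)\lesssim1/n$ for all $m,y$.*
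2. *With prior proportional to $\lambda$, every plan with $n$ queries has $P_e(y;r)\gtrsim1$ for all $y$.*
3. *Every plan with $n$ queries satisfies $|\mathcal E_\lambda(r)-\mathcal E^0+x^\top Gx|\le8/n$, where $x=r/n$.*

*Proof.* **Construction.** Let block $G_j$ have width $\eta_j$. Write $g^{j,+}_y$ and $g^{j,-}_y$ for its functions $a_y$ and $b_y$, and put $t_j=100\sum_{i<j}\eta_i+50\eta_j$.

Each *class* $(j,\pm)$ consists of a main symbol and a spare symbol, with intensities
$$q_m(\text{main}\mid y)=\sqrt{\gamma_j}\,e^{y(400\pm t_j)}\,g_y^{j,\pm}(m),$$
$$q_m(\text{spare}\mid y)=\sqrt{\gamma_j}\,e^{y(400\pm t_j)}\big(4e^{10d-10\eta_jy}+1-g_y^{j,\pm}(m)\big).$$
The total intensity of a class does not depend on $m$. Neither does the total $\rho_y$ over all classes. We have $\rho_y\lesssim1$ because $\sum_j\sqrt{\gamma_j}\le1$, and $\rho_y\ge1$ because some $\gamma_j=1/4$. Define
$$p_m(\bot\mid y)=\frac n{n+\rho_y},\qquad p_m(\omega\mid y)=\frac{q_m(\omega\mid y)}{n+\rho_y},\qquad\lambda_y=e^{-800y}\Big(1+\frac{\rho_y}n\Big)^n.$$

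Give a main symbol the *level* $400\pm t_j$, and a spare symbol the level $400\pm t_j-10\eta_j$. All levels lie in $[290,500]$. Since $|1-g_y^{j,\pm}|\le2\eta_j$, the intensity of a symbol of level $s$ is a positive constant times $e^{ys}$ times a factor in $[e^{-\eta_j},e^{\eta_j}]$. This proves part 1.

**The MAP rule.** Consider an outcome of $n$ queries. Let $\Sigma$ be the sum of the levels of its non-$\bot$ symbols, minus 800, and let $w$ be the sum of their widths. The score $\lambda_yP_y^r$ of this outcome is a constant times $e^{y\Sigma}$ times a factor in $[e^{-w},e^w]$. So label $d$ wins if $\Sigma>2w$, and label 0 wins if $\Sigma<-2w$. There are four cases.

- With at most one non-$\bot$ symbol, label 0 wins.
- With at least three, label $d$ wins.
- With two symbols whose classes are not an opposite pair $(j,+),(j,-)$, we have $|\pm t_j\pm t_{j'}|\ge50w$. Spare symbols change $\Sigma$ by at most $10w$, so the classes determine the winner.
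- With two symbols from an opposite pair, label 0 wins if either is spare, since then $\Sigma\le-5w$. If both are main, coming from models $m$ and $m'$ respectively, label $y$ has score $n^{-2}\gamma_jg_y^{j,+}(m)g_y^{j,-}(m')$. The best score then exceeds that of label 0 by $n^{-2}\gamma_jG_j(m,m')$.

The number of non-$\bot$ symbols is binomial and converges to a Poisson variable with mean $\rho_y$. The first two cases therefore have probability $\gtrsim1$ under every label, which proves part 2.

**The error.** Consider the rule that agrees with the MAP rule except that it always outputs 0 in the fourth case. It depends only on the classes observed, so its weighted error $\mathcal E^0$ is the same for all plans with $n$ queries. If query $i$ goes to model $m_i$, then
$$\mathcal E_\lambda(r)=\mathcal E^0-n^{-2}\sum_{i\ne i'}G(m_i,m_{i'}).$$
Including the terms $i=i'$ changes the right side by at most $8/n$. This proves part 3. ∎

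#### B.4.3 Completing the proof

Let $G^1$ be the stack of Lemma 7, and let $x^*$ be the uniform distribution on $[N]$. The entries of $G^1$ lie in $[0,2]$, so $v=(G^1+G^{1\top})x^*$ lies in $[0,4]^N$.

The matrix $G^0(m,m')=(4-v_m)/8$ is a block of width $1/2$: take all $b_y\equiv1$, and $a_y(m)=1+(4-v_m)/8$ for $y\ge1$. Thus $G=\frac14G^0+\frac1{32}G^1$ satisfies the hypothesis of Lemma 8. For every probability vector $x$,
$$x^{*\top}Gx^*-x^\top Gx=-\tfrac1{32}(x-x^*)^\top G^1(x-x^*)\gtrsim N^{-1/d}\|x-x^*\|_2^2.$$
If $\|x\|_0\le N/2$, then $\|x-x^*\|_2^2\ge1/(2N)$.

Apply Lemma 8 with $n$ a sufficiently large multiple of $N$. Take $r^*=nx^*$ and $\pi$ proportional to $\lambda$. Every plan with $n$ queries and at most $N/2$ models satisfies
$$\mathcal E_\lambda(r)-\mathcal E_\lambda(r^*)\gtrsim N^{-1-1/d}=N^{-L/(L-1)}.$$
Since $\mathcal E_\lambda(r^*)\le\sum_y\lambda_y\lesssim1$, the relative bound follows. The other claims are parts 1 and 2 of Lemma 8. ∎

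### B.5 Proof of Theorem 3

Both parts use *announcements*. An announcement is a new symbol that names a label. It names the true label with probability $1-\zeta$, and a uniformly chosen other label otherwise. For any fixed plan, the contribution of outcomes containing an announcement to each MAP error tends to zero as $\zeta\to0$.

**Part (a).** The empty plan does not attain $(1+\varepsilon)\alpha$, because all these tolerances are below $1/2$. We may therefore assume that $\varepsilon$ is below a constant depending on $L$.

Let $N\ge2$ be the largest integer with $\kappa_LN^{-L/d}\ge8\varepsilon$. Take the instance, prior $\pi$ and plan $r^*$ constructed for Proposition 2, and let $n=C(r^*)$. Put
$$\beta_y=\frac{\alpha_y}{(1+\varepsilon)P_e(y;r^*)}\in[\alpha_{\min}/2,\,1).$$
Modify each model so that, under label $y$, it responds as before with probability $\beta_y^{1/n}$ and makes an announcement otherwise. Use the prior proportional to $\lambda=\pi/\beta$, and write $\mathcal E'$ for weighted errors in the new instance.

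For a plan with $n$ queries, every outcome without announcements has the same scores under $\lambda$ as it had under $\pi$ before. This has two consequences. First, $\mathcal E'_\lambda\ge\mathcal E_\pi$ for all such plans. Second, the MAP errors of $r^*$ tend to $\alpha_y/(1+\varepsilon)$ as $\zeta\to0$. Fix $\zeta>0$ small enough that $r^*$ is $\alpha$-feasible.

Let $r$ attain $(1+\varepsilon)\alpha$ within the stated budget. Then
$$\mathcal E'_\lambda(r)\le(1+\varepsilon)\,\lambda\cdot\alpha=(1+\varepsilon)^2\,\mathcal E_\pi(r^*).$$
Turn $r$ into a plan $\tilde r$ with exactly $n$ queries, either by repeating a model it already uses or by deleting queries. Repetition cannot increase $\mathcal E'_\lambda$.

For deletion, note that each query returns $\bot$ with probability at least $\exp(-O(\log(1/\alpha_{\min}))/n)$ under every label. If $\kappa'_L$ is small, the deleted queries all return $\bot$ with probability at least $1/(1+\varepsilon)$. Restricting the sum (1) to that event gives $\mathcal E'_\lambda(r)\ge\mathcal E'_\lambda(\tilde r)/(1+\varepsilon)$.

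In either case,
$$\mathcal E_\pi(\tilde r)\le(1+\varepsilon)^3\,\mathcal E_\pi(r^*)<(1+8\varepsilon)\,\mathcal E_\pi(r^*).$$
Proposition 2 now yields $\|r\|_0\ge\|\tilde r\|_0>N/2\gtrsim\varepsilon^{-d/L}$.

**Part (b).** Let $n=\lfloor\sqrt{\log(1/a)}/10\rfloor\ge2$ and $\beta=(8na)^{1/n}$, so that $\beta\le e^{-75n}/4$. Model $m\in[n]$ has three ordinary symbols:

| Symbol | Position $z$ | Weight $w$ |
|---|---|---|
| $\bot$ | $-25$ | $1$ |
| $u$ | $10n+m-25$ | $1/n$ |
| $v$ | $15n-m-25$ | $1/n$ |

An ordinary symbol has probability $\beta we^{3z}$ under label 1 and $\beta we^{-3z}$ under label 0. Under each label these probabilities sum to at most $3/4$, and the rest goes to announcements.

For a plan with $n$ queries, the outcomes without announcements contribute
$$\beta^n\sum_{\text{outcomes}}\Big(\prod_iw_i\Big)e^{-3|\sum_iz_i|}$$
to $\mathcal E_{\mathbf 1}$, which is the sum of the two MAP errors. If an outcome has one $u$ from model $m$, one $v$ from model $m'$, and $\bot$ elsewhere, then $\sum_iz_i=m-m'$. Every other outcome has $|\sum_iz_i|\ge3n$.

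For $r^*=(1,\dots,1)$, the contribution is at most
$$\beta^n\Big(\frac2{(e^3-1)n}+e^{2-9n}\Big)\le\frac{0.11\,\beta^n}n<a.$$
So $r^*$ is $(a,a)$-feasible for small $\zeta$.

A plan with $n$ queries and at most $n/2$ models has $\sum_mr_m(r_m-1)\ge n$ ordered pairs of distinct queries to the same model. Hence $\mathcal E_{\mathbf 1}(r)\ge\beta^n/n=8a$, and the plan does not attain $(2a,2a)$. A plan with fewer queries can be padded to $n$ queries without exceeding $n/2$ models, so it fails as well. Thus more than $n/2$ models are required. ∎
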